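\documentclass[a4paper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ev{\mathcal{E}}
\def\Gr{\mathcal{G}}
\def\One{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Short Proofs of the Limits of Deep Graph Convolutional Networks in Distinguishing Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) turn graphs into vectors for use in classification. A theorem of Magner, Baranwal and Hero states that a norm-constrained GCN of at least logarithmic depth produces nearly equal vectors on samples from graphons with similar degree profiles. We derive all of its conclusions, with a superpolynomial rate, from the inequality of arithmetic and geometric means. We require its bound on the product of the layer norms to hold at the first layer, and we show that the theorem is false if that bound holds only for the full product. We then remove the constraint on the sum of the layer norms, which forces the embeddings to vanish. One deterministic lemma shows that the GCN is then, up to an error $O(n^{-2})$ uniform in the depth, a feedforward network applied to the normalized degree sequence. Lower bounds on the probability of error follow in both settings. No spectral or mixing time estimates are quoted.
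\end{abstract}

\section{Introduction}

Molecules, brain networks and social networks are all recorded as graphs, whereas most learning methods expect vectors. A \emph{graph convolutional network} (GCN)~\cite{defferrard,kipf} converts one into the other. It repeatedly averages vertex features over neighborhoods, multiplies them by a weight matrix and applies an activation function. The mean of the final features represents the graph.

One way to measure what this representation retains is to ask whether it reveals which of two random graph models produced the input. Magner, Baranwal and Hero~\cite{short} posed this question for models given by \emph{graphons}~\cite{lovasz}. Their main theorem says that deep GCNs produce nearly equal embeddings when the two graphons have nearly equal normalized degree profiles. This paper gives a short proof and clarifies the hypotheses that the theorem needs.

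\subsection{Prior Work}

The convergence theorem and its consequence for testing are Theorems 1 and 2 of~\cite{short}. The only earlier proof that we know is the authors' own, in the extended version~\cite{long} (see also~\cite{journal}; our comments refer to the arXiv texts). It uses mixing times and spectral graph theory, treats the linear network first, and then reduces nonlinear activations to that case. We take from it the central role of the stationary distribution and the coupling by common latent positions.

The convergence of vertex features to a common value is called oversmoothing. Oono and Suzuki~\cite{oono} prove it by following a seminorm through the three operations of each layer, and Wu et al.~\cite{wu} use $\ell_\infty$ contraction for attention networks. We use the layerwise scheme with Dobrushin's classical contraction of the oscillation~\cite{dobrushin}. For linear networks the limit is the stationary average of the input; see, e.g.,~\cite{keriven22}. In a study of backpropagation, Keriven~\cite{keriven25} uses the fact that a Lipschitz derivative of the activation is almost constant on an oversmoothed layer. Our Lemma~\ref{lem:mlp} uses the same fact in the forward pass. The rounding in Lemma~\ref{lem:repair} is the argument of Beck and Fiala~\cite{beck}.

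\subsection{Our Contributions}

Theorem~\ref{thm:main} gives every conclusion of \cite[Theorem 1]{short}, in every coupling and for the whole class of activations considered there. It is a standard fact that contracting weights make a signal decay. Our observation is that the bound in~\cite{short} on the sum of the weight norms forces a decay faster than any power of $n$. The proof takes one paragraph, and all it needs from the graphs is a linear minimum degree.

That argument does not cover embeddings with entries of order $1/n$, which are the ones that \cite[Remark 1]{short} has in view. Theorem~\ref{thm:general} therefore drops the bound on the sum, and so admits identity weights. Its proof is also short. We follow the stationary average of the features through the nonlinear network. Neighborhood averaging preserves this average exactly, and the activation commutes with it up to errors that form a geometric series. No comparison with a linear network is needed.

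Theorem~\ref{thm:error} deduces the probability of error lower bounds in both settings, without the restriction $K\ll n^{1/2-\epsilon_0}$ on the depth made in~\cite{short}.

\subsubsection{Relation to the printed statements}
The statements in~\cite{short} need two corrections. First, the product of the layer norms is bounded there only for the whole network. We impose the bound at the first layer in Theorem~\ref{thm:main} and at every layer in Theorem~\ref{thm:general}. Both conditions hold if the printed bound is read as applying at each depth. If it is read as applying only at the final depth, then Theorems 1 and 2 of~\cite{short} are false (Proposition~\ref{prop:counter}(a)). Second, the error bounds need a factor $1/2$: as printed they tend to $1$ as the noise grows, although guessing has error $1/2$.

\section{Notation and Model}

\subsection{Graph Convolutional Networks}

Let $G$ be a graph on $\{1,\dots,n\}$ with adjacency matrix $A$ and no isolated vertices. Its random walk matrix and stationary row vector are
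\[
\hat A_{ij}=\frac{A_{ij}}{\deg(i)},\qquad \pi_i=\frac{\deg(i)}{\sum_k\deg(k)},
\]
and they satisfy $\pi\hat A=\pi$. A $K$-layer GCN consists of deterministic $n\times n$ matrices $\hat M^{(0)},W^{(0)},\dots,W^{(K-1)}$ and a fixed activation $\sigma:\R\to\R$, applied entrywise. It computes
\[
Z^{(k)}=\hat A\hat M^{(k-1)}W^{(k-1)},\qquad \hat M^{(k)}=\sigma(Z^{(k)}),\qquad \hat H=\tfrac1n\One^T\hat M^{(K)} .
\]
On graphs with isolated vertices, $\hat H$ may be defined arbitrarily.

We write $\|X\|_\infty$ for the largest absolute entry of $X$ and $\|X\|_c$ for the largest $\ell_1$ norm of a column. The latter is the submultiplicative norm written $\|X^T\|_{op,\infty}$ in~\cite{short}. We have
\begin{equation}\label{eq:norms}
\|YX\|_\infty\le\|Y\|_\infty\|X\|_c,\qquad \|\hat AY\|_\infty\le\|Y\|_\infty .
\end{equation}
Put $w_j=\|W^{(j)}\|_c$ and $s_k=\|\hat M^{(0)}\|_c\,w_0\cdots w_{k-1}$.

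\subsection{Graphons}

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. To sample $G\sim W$, draw independent uniform positions $x_1,\dots,x_n\in[0,1]$ and then join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. As in~\cite{short}, all graphons are bounded below by a constant $\ell>0$. The degree function and normalized degree profile are
\[
d_W(x)=\int_0^1W(x,y)\,dy,\qquad f_W=\frac{d_W}{D(W)},\qquad\text{where } D(W)=\int_0^1d_W(x)\,dx .
\]
The cut distance is
\[
d_{cut}(W_0,W_1)=\inf_\phi\sup_{S,T}\Big|\int_{S\times T}\big(W_0(\phi(x),\phi(y))-W_1(x,y)\big)\,dx\,dy\Big|,
\]
where $\phi$ ranges over measure-preserving bijections of $[0,1]$ and $S,T$ over measurable sets. A graph is identified with the step function of its adjacency matrix.

The pair $W_0,W_1$ is \emph{$\delta$-exceptional} if $\int|f_{W_0}\circ\phi-f_{W_1}|\le\delta$ for some $\phi$. Relabeling $W_0$ by $\phi$ changes neither its sampling law nor its cut distances, so we always take $\phi$ to be the identity.

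\subsection{Main Hypothesis Testing Problem}

A fair bit $B$ selects one of two random graph models. A test must guess $B$ from the embedding $\hat H$ of one sample, after independent noise, uniform on $[-\epsilon,\epsilon]$, has been added to each coordinate. Given graphs $G_0,G_1$ from the two models, we write
\[
\Delta=\hat H(G_0)-\hat H(G_1).
\]
Throughout, $n$ is sufficiently large. Constants in $O(\cdot)$ depend only on $\ell$, $\sigma$ and the constants $C,E$ below, and never on $K$.

\section{Main Results}

We first recall the statement of \cite[Theorem 1]{short}. The activation is \emph{nice}: $\sigma\in C^2$, $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'\le1$. For positive constants $C$ and $E$, the parameters satisfy
\begin{equation}\label{eq:printed}
\|\hat M^{(0)}\|_c\prod_{j=0}^Kw_j\le C,\qquad \sum_{j=0}^Kw_j\le E ,
\end{equation}
where $W^{(K)}$ is an extra matrix that does not affect the output. The graphons are $\delta$-exceptional, and $K$ exceeds a large constant times $\log n$. The conclusion is that, in any coupling of $G_0\sim W_0$ and $G_1\sim W_1$, with high probability:
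\begin{itemize}
\item[(i)] if $\delta>0$, then $\|\Delta\|_\infty\le\frac\delta n(1+O(n^{-1/2}))$;
\item[(ii)] if $\delta=0$, then $\|\Delta\|_\infty=O(n^{-3/2+\gamma})$, for arbitrarily small fixed $\gamma>0$;
\item[(iii)] if $\delta=0$, then $|\Delta_j|=O(n^{-2})$ for all but $o(n)$ coordinates $j$.
\end{itemize}

\begin{definition}[Classes of activations]
We call $\sigma$ \emph{tame} if $|\sigma(x)|\le L|x|$ on $[-r,r]$ for some $L,r>0$. We call it \emph{regular} if $\sigma(0)=0$ and, for some $\beta,r>0$, it has on $[-r,r]$ a $\beta$-Lipschitz derivative with $|\sigma'|\le1$.
\end{definition}

Nice activations are regular, as are the swish and SELU functions as defined in~\cite{short}. Regular activations are tame. So are the ReLU and every $C^2$ function that vanishes at $0$, which covers the relaxations of niceness mentioned in~\cite{short}. Set $\alpha=\ell^2/4$.

\begin{theorem}[Convergence of embedding vectors]\label{thm:main}
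Let $\sigma$ be tame, $s_1\le C$, $\sum_{j<K}w_j\le E$ and $K>\log n$. In any coupling of $G_0\sim W_0$ and $G_1\sim W_1$, with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eq:main}
\|\Delta\|_\infty\le\frac{2LC}{\alpha n}\Big(\frac{LE}{K-1}\Big)^{K-1}=n^{-\omega(1)} .
\end{equation}
In particular, (i), (ii) and (iii) hold. The two graphs may be given different initial matrices, provided that each satisfies $s_1\le C$.
\end{theorem}

Without the bound on the sum, the embeddings need not vanish, and the degree profiles matter.

\begin{theorem}[Convergence without summable weights]\label{thm:general}
Let $\sigma$ be regular, $s_k\le C$ for $1\le k\le K$, and $K>\alpha^{-1}\log n$. Let $W_0,W_1$ be $\delta$-exceptional, and sample $G_0,G_1$ with the same latent positions. There is an event $\Ev$ of probability $1-O(n^{-7})$ such that
\begin{equation}\label{eq:mean}
\max_j\E\big[|\Delta_j|\,\One_\Ev\big]\le\frac{C\delta}{n}+O(n^{-3/2})
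\end{equation}
and, on $\Ev$,
\begin{equation}\label{eq:sup}
\|\Delta\|_\infty\le\frac Cn\|f_{W_0}-f_{W_1}\|_{L^\infty}+O\big(n^{-3/2}\sqrt{\log n}\big).
\end{equation}
In particular, (ii) holds in this coupling.
\end{theorem}

\begin{theorem}[Probability of error lower bound]\label{thm:error}
Let $W_0,W_1$ be $\delta$-exceptional. Let the GCN be as in Theorem~\ref{thm:main}, and put $\kappa=1$, or as in Theorem~\ref{thm:general}, and put $\kappa=C$. There are a constant $c$ and random graph models $\Gr_{0,n},\Gr_{1,n}$ with the following properties.
\begin{itemize}
\item Samples from $\Gr_{b,n}$ converge almost surely to $W_b$ in cut distance.
\item For every $\epsilon>0$, every test between the two models has probability of error at least
\[
\frac12\exp\Big(-\frac{\kappa\delta}{2\epsilon}\Big)\quad\text{if }\delta>0,\qquad\qquad
\frac12\exp\Big(-\frac{c}{\epsilon n}\Big)\quad\text{if }\delta=0 .
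\]
\end{itemize}
\end{theorem}

\begin{remark}
For $\epsilon>\frac\delta{2n}$ we have $e^{-\delta/(2\epsilon)}\ge(1-\frac{\delta}{2\epsilon n})^n$. Hence the case $\kappa=1$ gives \cite[Theorem 2]{short}, with the two corrections stated in the introduction. The block models of \cite[Theorem 4]{short} fall under the case $\delta=0$ of our theorems.
\end{remark}

The last result is not used in the proofs of the theorems. It shows that \eqref{eq:printed} alone is not enough, and that Theorem~\ref{thm:general} cannot be put in the form (i)--(iii).

\begin{proposition}[Counterexamples]\label{prop:counter}
Let $K>\alpha^{-1}\log n$.
\begin{itemize}
\item[(a)] There are a $0$-exceptional pair and a GCN with a nice activation satisfying \eqref{eq:printed} for which (i) with $\delta=1/5$, (ii) and (iii) all fail in every coupling. Moreover, for $\epsilon=1/n$, one test has error $o(1)$ for all models without isolated vertices whose samples converge to this pair.
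\item[(b)] Let $\sigma$ and all matrices be the identity, so that Theorem~\ref{thm:general} applies with $C=1$. Then each of (i) and (iii) can fail in every coupling, and (ii) can fail for independent samples.
\end{itemize}
\end{proposition}

\section{Proofs}

We use Hoeffding's inequality~\cite{hoeffding}: the mean of $m$ independent $[0,1]$-valued variables deviates from its expectation by more than $t$ with probability at most $2e^{-2mt^2}$.

Call a graph \emph{well connected} if every two vertices have at least $\alpha n$ common neighbors. Its degrees are then at least $\alpha n$, so
\begin{equation}\label{eq:entries}
\|\hat A\|_\infty\le\frac1{\alpha n},\qquad\|\pi\|_\infty\le\frac1{\alpha n}.
\end{equation}
In $G\sim W$, given $x_i$ and $x_j$, the number of common neighbors of $i$ and $j$ is binomial with $n-2$ trials and success probability at least $\ell^2=4\alpha$. By Hoeffding's inequality and a union bound,
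\begin{equation}\label{eq:codegree}
\Pr[\text{every two vertices have at least $2\alpha n$ common neighbors}]=1-e^{-\Omega(n)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $G$ be well connected. We claim that, for $1\le k\le K$,
\[
\|Z^{(k)}\|_\infty\le\frac C{\alpha n}\prod_{j=1}^{k-1}(Lw_j).
\]
For $k=1$ this follows from \eqref{eq:norms} and \eqref{eq:entries}. Since $t\le e^t$, the right side is always at most $Ce^{LE}/(\alpha n)\le r$. So the claim for $k$ gives $\|\hat M^{(k)}\|_\infty\le L\|Z^{(k)}\|_\infty$, and \eqref{eq:norms} gives the claim for $k+1$. By the inequality of arithmetic and geometric means,
\[
\|\hat H(G)\|_\infty\le L\|Z^{(K)}\|_\infty\le\frac{LC}{\alpha n}\Big(\frac{LE}{K-1}\Big)^{K-1}.
\]
This is $n^{-\omega(1)}$ because $K>\log n$. Thus \eqref{eq:main} holds for any two well connected graphs, and \eqref{eq:codegree} finishes the proof. \hfill$\square$

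\subsection{Proof of Theorem~\ref{thm:general}}

Define a feedforward network on row vectors $p$, with no reference to a graph, by
\[
F_0(p)=p\hat M^{(0)},\qquad F_k(p)=\sigma\big(F_{k-1}(p)W^{(k-1)}\big).
\]

\begin{lemma}[A deep GCN sees only the degrees]\label{lem:mlp}
For a GCN as in Theorem~\ref{thm:general} and any well connected graph, $\|\hat H-F_K(\pi)\|_\infty=O(n^{-2})$.
\end{lemma}

\begin{proof}
On $[-r,r]$ the function $\sigma$ is $1$-Lipschitz and $|\sigma(x)|\le|x|$. By \eqref{eq:norms}, \eqref{eq:entries} and induction, the entries of $Z^{(k)}$ and of $F_{k-1}(\pi)W^{(k-1)}$ are at most $s_k/(\alpha n)\le r$ in absolute value. So $\sigma$ is evaluated only on $[-r,r]$.

Let $\osc(Y)$ be the largest $\ell_\infty$ distance between two rows of $Y$. Any two rows of $\hat A$ both put mass at least $1/n$ on each of at least $\alpha n$ common neighbors. Canceling this shared mass gives $\osc(\hat AY)\le(1-\alpha)\osc(Y)$. Multiplication by $W^{(j)}$ multiplies the oscillation by at most $w_j$, and $\sigma$ does not increase it. Starting from $\osc(Z^{(1)})\le2s_1/(\alpha n)$, we get
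\begin{equation}\label{eq:osc}
\osc(\hat M^{(k)})\le\osc(Z^{(k)})\le\frac{2s_k}{\alpha n}(1-\alpha)^{k-1}.
\end{equation}

Let $z$ be a column of $Z^{(k)}$, and expand $\sigma$ about $\bar z=\pi z$. The linear term has $\pi$-average zero, so
\[
|\pi\sigma(z)-\sigma(\bar z)|=\Big|\sum_i\pi_i\big(\sigma(z_i)-\sigma(\bar z)-\sigma'(\bar z)(z_i-\bar z)\big)\Big|\le\frac\beta2\osc(Z^{(k)})^2 .
\]
Stationarity gives $\pi Z^{(k)}=\pi\hat M^{(k-1)}W^{(k-1)}$. Hence $e_k=\|\pi\hat M^{(k)}-F_k(\pi)\|_\infty$ satisfies
\[
e_0=0,\qquad e_k\le w_{k-1}e_{k-1}+\frac\beta2\osc(Z^{(k)})^2 .
\]
Unroll this recursion, using \eqref{eq:osc} and $s_k^2\,w_k\cdots w_{K-1}=s_ks_K\le C^2$:
\[
e_K\le\frac{2\beta C^2}{\alpha^2n^2}\sum_{k\ge1}(1-\alpha)^{2(k-1)}\le\frac{2\beta C^2}{\alpha^3n^2}.
\]
Finally, $\hat H$ and $\pi\hat M^{(K)}$ are both averages of the rows of $\hat M^{(K)}$. They differ by at most $\osc(\hat M^{(K)})$, which is $O(n^{-2})$ by \eqref{eq:osc} because $K>\alpha^{-1}\log n$.
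\end{proof}

It remains to estimate $\pi$. For $G\sim W$, put
\[
\xi_i=\frac{\deg(i)}{n-1}-d_W(x_i),\qquad
\xi_i'=\frac{\sum_{j\ne i}W(x_i,x_j)}{n-1}-d_W(x_i),\qquad
\zeta=\frac1n\sum_kd_W(x_k)-D(W).
\]
Call the sample \emph{typical} if the event in \eqref{eq:codegree} holds and these $2n+1$ numbers are all at most $\tau=2\sqrt{(\log n)/n}$ in absolute value. (The $\xi_i'$ are needed only for Theorem~\ref{thm:error}.)

\begin{lemma}[Degrees of a sample]\label{lem:degrees}
A sample is typical with probability $1-O(n^{-7})$. The error $R_i=|n\pi_i-f_W(x_i)|$ is $O(\tau)$ on typical samples, and $\E[R_i\One_{\mathrm{typical}}]=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Each of the $2n+1$ numbers is a centered mean of at least $n-1$ independent $[0,1]$-valued variables, after conditioning on $x_i$ in the case of $\xi_i$ and $\xi_i'$. So its absolute value has expectation $O(n^{-1/2})$ and exceeds $\tau$ with probability $O(n^{-8})$. A union bound gives the first claim. Next,
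\[
n\pi_i=\frac{d_W(x_i)+\xi_i}{D(W)+\zeta+\frac1n\sum_k\xi_k}
\]
and $D(W)\ge\ell$. Hence $R_i=O(|\xi_i|+|\zeta|+\frac1n\sum_k|\xi_k|)$ on typical samples, which gives the other two claims.
\end{proof}

Let $T=|\hat M^{(0)}|\,|W^{(0)}|\cdots|W^{(K-1)}|$, with absolute values taken entrywise. This matrix is deterministic, and its column sums are at most $s_K\le C$. Take two well connected graphs with stationary vectors $\pi^0,\pi^1$. Since $\sigma$ is $1$-Lipschitz on $[-r,r]$, induction over the layers gives $|F_K(\pi^0)-F_K(\pi^1)|\le|\pi^0-\pi^1|\,T$ entrywise. By Lemma~\ref{lem:mlp},
\begin{equation}\label{eq:compare}
|\Delta_j|\le\sum_iT_{ij}\,|\pi^0_i-\pi^1_i|+O(n^{-2}).
\end{equation}

Let $\Ev$ be the event that both samples are typical, and let $R_i^0,R_i^1$ be their errors from Lemma~\ref{lem:degrees}. On $\Ev$,
\[
n|\pi_i^0-\pi_i^1|\le|f_{W_0}(x_i)-f_{W_1}(x_i)|+R_i^0+R_i^1 .
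\]
The first term on the right has expectation at most $\delta$. After removing a null set from $\Ev$, it is also at most $\|f_{W_0}-f_{W_1}\|_{L^\infty}$. Substituting into \eqref{eq:compare} and applying Lemma~\ref{lem:degrees} gives \eqref{eq:mean} and \eqref{eq:sup}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:error}}

Put $\eta=n^{-1/4}$. The next lemma removes the fluctuations of the degrees. It matters only when $\delta=0$ and the weights are not summable.

\begin{lemma}[Degree repair]\label{lem:repair}
In a typical sample from $W$, one can change $O(\eta n)$ adjacencies at each vertex to obtain a well connected graph with
\[
\pi_i=\frac{f_W(x_i)}{\sum_kf_W(x_k)}+O(n^{-2})\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Give each pair $i\ne j$ the weight $(1-2\eta)A_{ij}+\eta W(x_i,x_j)\in[\eta\ell,1-\eta]$. The total weight at $i$ is $t_i-\rho_i$, where $t_i=(1-\eta)(n-1)d_W(x_i)$ and $\rho_i=O(n\tau)$. Add $u_i+u_j$ to the weight of each pair, where
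\[
u_i=\frac1{n-2}\Big(\rho_i-\frac{\sum_k\rho_k}{2n-2}\Big)=O(\tau)=o(\eta).
\]
The total at $i$ is now exactly $t_i$. Every weight lies in $[0,1]$ and is within $O(\eta)$ of $A_{ij}$.

Round the weights on the edges of $G$ as in~\cite{beck}. Call a vertex active if it meets at least three edges of fractional weight. As long as fractional edges exist, they outnumber the active vertices. So some nonzero direction, supported on the fractional edges, preserves the total at every active vertex. Move in that direction until another weight reaches $0$ or $1$, and repeat. The total at a vertex changes only after at most two of its edges remain fractional, so it changes by at most $2$. Then round the weights on the non-edges in the same way.

The pairs of weight $1$ form a graph with degrees $t_i+O(1)$, which gives the formula for $\pi_i$. Because edges and non-edges were rounded separately, each vertex has lost $O(\eta n)$ neighbors and gained $O(\eta n)$. Every two vertices retain at least $2\alpha n-O(\eta n)\ge\alpha n$ common neighbors.
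\end{proof}

\emph{The models.} We construct them jointly, using common latent positions.
\begin{itemize}
\item If $\delta=0$, sample from $W_0$ and $W_1$, and repair both graphs by Lemma~\ref{lem:repair}.
\item If $\delta>0$, sample from $W_0$ and $(1-\eta)W_1+\eta W_0$. The normalized profile of this mixture is a convex combination of $f_{W_0}$ and $f_{W_1}$ with weight at least $\eta\ell$ on $f_{W_0}$. So the new pair is $(1-\eta\ell)\delta$-exceptional.
\end{itemize}
In both cases, output two complete graphs instead if either sample is atypical, or if an independent event of probability $n^{-2}$ occurs. Then $\Delta=0$. Let $\Gr_{0,n},\Gr_{1,n}$ be the laws of the two outputs, which are always well connected.

The sampling lemma \cite[Lemma 10.16]{lovasz} states that, for every graphon $W$, a sample $G\sim W$ satisfies $d_{cut}(G,W)\le22/\sqrt{\log n}$ with probability at least $1-\exp(-n/(2\log n))$. Repairing or mixing adds $O(\eta)$ to the cut distance, and complete graphs are substituted with probability $O(n^{-2})$. The Borel--Cantelli lemma now gives almost sure convergence.

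\emph{The error bound.} We use the standard two-point argument. Given both graphs, the two possible observations are uniform on cubes of side $2\epsilon$ whose centers differ by $\Delta$. At each point of the intersection, a test is wrong for one value of $B$. Its probability of error is therefore at least $Q/2$, where
\[
Q=\E\prod_{j=1}^n\Big(1-\frac{|\Delta_j|}{2\epsilon}\Big)_+\ge\Pr[\Delta=0]\ge n^{-2}.
\]

Suppose that $\delta=0$. Then $\|\Delta\|_\infty\le c/n^2$ almost surely for some constant $c>0$. This follows from \eqref{eq:main} in the first setting, and from Lemma~\ref{lem:repair} and \eqref{eq:compare} in the second. If $\epsilon\ge c/n^2$, the inequality $1-t\ge e^{-2t}$ on $[0,1/2]$ gives $Q\ge e^{-c/(\epsilon n)}$. For smaller $\epsilon$, we have $e^{-c/(\epsilon n)}\le e^{-n}\le n^{-2}\le Q$.

Suppose that $\delta>0$. By \eqref{eq:main} in the first setting, and by Theorem~\ref{thm:general} in the second,
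\[
\|\Delta\|_\infty=O(1/n),\qquad\E\|\Delta\|_1\le(1-\eta\ell)\kappa\delta+O(n^{-1/2}).
\]
Here we use that the constants in Theorem~\ref{thm:general} depend on the graphons only through $\ell$. If $\epsilon\ge n^{-1/2}$, then every $|\Delta_j|/\epsilon$ is $O(n^{-1/2})$. The inequality $1-t\ge e^{-t-t^2}$ on $[0,1/2]$ and Jensen's inequality give
\[
Q\ge\exp\Big(-\big(1+O(n^{-1/2})\big)\frac{\E\|\Delta\|_1}{2\epsilon}\Big)\ge\exp\Big(-\frac{\kappa\delta}{2\epsilon}\Big),
\]
since $n^{-1/2}=o(\eta)$. For smaller $\epsilon$, we have $e^{-\kappa\delta/(2\epsilon)}\le e^{-\kappa\delta\sqrt n/2}\le n^{-2}\le Q$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:counter}}

(a) Take $W_0\equiv1$ and $W_1\equiv1/2$. This pair is $\delta$-exceptional for every $\delta\ge0$. Let $\sigma(x)=x$ for $x\ge0$ and $\sigma(x)=\tanh x$ for $x<0$, which is nice. With $N=K+1$ and $J$ the all-ones matrix, take
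\[
W^{(j)}=I/N,\qquad\hat M^{(0)}=N^K(I-J/n).
\]
Then \eqref{eq:printed} holds with $C=2$ and $E=1$, whether or not the index $j=K$ is included.

Let $P$ be the entrywise positive part of $\hat A-J/n$. Its $i$th row sums to $1-\deg(i)/n$. We have $\|\hat M^{(1)}-N^{K-1}P\|_\infty\le1$. Since $\sigma$ is $1$-Lipschitz and fixes nonnegative numbers, induction gives $\|\hat M^{(k)}-N^{K-k}\hat A^{k-1}P\|_\infty\le N^{1-k}$. With $v=\One^T/n$ and $\mu=v\hat A^{K-1}$, it follows that
\[
\sum_j\hat H_j=\sum_i\mu_i\Big(1-\frac{\deg(i)}n\Big)+o(1).
\]
Suppose that the graphs converge in cut distance to a constant $p>0$. Then $\sum_i|\deg(i)-pn|=o(n^2)$, so $\|\mu-\pi\|_1\le\|v-\pi\|_1=o(1)$. Hence $\sum_j\hat H_j\to1-p$. For $\epsilon=1/n$, the noise in this sum has variance $1/(3n)$. Comparing the observed sum with $1/4$ therefore has error $o(1)$.

For samples from $W_0,W_1$ themselves, in any coupling, we get $\|\Delta\|_1\ge1/2-o(1)$ with high probability. Also $\|\Delta\|_\infty=O(1/n)$, since $\|P\|_\infty\le1/(\alpha n)$ by \eqref{eq:entries}. So a positive fraction of the coordinates satisfy $|\Delta_j|\ge1/(4n)$, contrary to (i), (ii) and (iii).

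(b) By Lemma~\ref{lem:mlp}, $\|\hat H-\pi\|_\infty=O(n^{-2})$ with high probability. Let $V(x,y)=(1+x)(1+y)/4$, so that $f_V(x)-1=(2x-1)/3$.

The pair $W_0\equiv1$, $W_1=V$ is $\frac16$-exceptional, but Lemma~\ref{lem:degrees} gives $n\|\Delta\|_\infty\to\frac13$ in probability. So (i) fails. For $W_0\equiv1$ and $W_1\equiv1/2$, the total degree of $G_1$ has relative fluctuations of order $1/n$. The central limit theorem for $\deg(j)$ then shows that $n^{3/2}\Delta_j$ is asymptotically standard normal. By symmetry, the expected fraction of coordinates with $|\Delta_j|\le n^{-7/4}$ tends to $0$, so (iii) fails. In both examples $G_0$ is the complete graph, so the coupling is irrelevant.

Finally, for independent samples from $W_0=W_1=V$ with positions $x_i$ and $x_i'$, we have $n\Delta_1=\frac23(x_1-x_1')+o(1)$ with high probability. So (ii) fails. \hfill$\square$

\section{Conclusions and future work}

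Two separate effects limit a deep GCN in this model. When the weight norms have bounded sum and the input is of moderate size, the embedding vanishes for every graphon. When only their partial products are bounded, the embedding can survive, but it is determined by the normalized degrees up to $O(n^{-2})$.

Proposition~\ref{prop:counter}(a) shows that large features in the first layer let the activation extract information that the normalized degrees do not contain. It would be interesting to know which graphon pairs can be separated in that regime. Our contraction argument relies on common neighbors, so sparse graphs would need a different one.

\end{document}
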